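\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\inner}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\mathrm{T}}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\err}{err}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{The Bipolar Hyperdimensional Transform:\\
a Power-Mean Law for the Representation of Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The hyperdimensional transform represents a function by $D$ random integrals, and its bipolar version keeps one sign for each of them. We determine how accurately a function can be recovered from these signs. For the unit ball of any Hilbert space compactly embedded in $L^2$, with singular values $a_1\geq a_2\geq\cdots$, the smallest error over all encodings and all inverses is, up to absolute constants, the arithmetic mean $(a_1+\cdots+a_D)/D$. On an atomless domain, this error is attained by independent, identically distributed basis functions with values $\pm1$, even under a constant rate of bit errors. If the signs may be computed in $r$ successive stages, then the arithmetic mean is replaced by the power mean of order $1/r$, with constants depending on $r$. We also determine the optimal error for every Gaussian process. The lower bounds come from a new inequality that limits the total resolution of any $D$ hyperplanes, which we prove by means of an algebraic Riccati equation.
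\end{abstract}

\noindent\textbf{Keywords:} Integral transforms, hyperdimensional computing, one-bit measurements, hyperplane arrangements, optimal recovery, Gaussian processes

\section{Introduction}
\subsection{Finite representations of functions}
To store a function, one must replace it by finitely many numbers. The standard test case for the accuracy of such a replacement is an ellipsoid
\begin{equation}\label{eq:ellipsoid}
\mathcal{E}=\Big\{\sum_k a_kc_ke_k \;\Big|\; \sum_k c_k^2\leq 1\Big\}\subset L^2(X)\,,
\end{equation}
with $e_k$ orthonormal, $a_1>0$ and $a_1\geq a_2\geq\cdots\to0$. Unit balls of Sobolev spaces and of reproducing kernel Hilbert spaces are of this form. With $D$ fixed real-valued linear measurements, the optimal worst-case error on $\mathcal{E}$ is $a_{D+1}$. With $D$ bits that may be computed in any way, it is within a constant factor of $\sup_k 2^{-D/k}(a_1\cdots a_k)^{1/k}$, and is thus governed by geometric means~\cite{carl}.

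\subsection{The hyperdimensional transform}
Hyperdimensional computing calls for a different kind of representation. The components of a vector should be random and interchangeable, errors in some of them should do little harm, and for efficiency each component is often a single sign~\cite{kanerva}. Dewulf, Stock and De Baets~\cite{hdt} brought functions into this setting through the hyperdimensional transform
\[
F_i=\int_X f(x)\Delta_i(x)\dd\mu(x)\,,\qquad i=1,\ldots,D\,,
\]
in which the $\Delta_i$ are independent samples of a stochastic process. Their approximation theorems concern the limit $D\to\infty$. They proposed a bipolar version as a next step, and in~\cite{hdt2} they defined it as $\sign(F)$ and examined it experimentally. Two questions remained open. How large must $D$ be for a given accuracy? And what is lost by requiring that all components are alike, so that none can refine another?

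\subsection{The power-mean law}
We answer both questions for every ellipsoid. We allow arbitrary basis functions, a threshold in each sign, and an arbitrary nonlinear inverse. The optimal root mean square error, for the worst $f\in\mathcal{E}$, is then of the order
\begin{equation}\label{eq:mean}
\frac{a_1+\cdots+a_D}{D}\,.
\end{equation}
If the signs are computed in $r$ stages, each of which may use the outcome of the earlier ones, then the optimal error is of the order
\begin{equation}\label{eq:power}
\mathcal{M}_r(D):=\bigg(\frac{a_1^{1/r}+\cdots+a_D^{1/r}}{D}\bigg)^{r}\,.
\end{equation}
The constants depend neither on $D$ nor on the ellipsoid (Theorem~\ref{th:ellipsoid}). Theorem~\ref{th:gauss} gives the corresponding law for Gaussian processes.

The main work is in the lower bound. The classical argument counts the cells into which $D$ hyperplanes cut a $k$-dimensional ball~\cite{thao,jacques}. It sees one scale at a time and gives $\max_{k\leq D}ka_k/D$, which can be smaller than~\eqref{eq:mean} by a factor $\log D$. To add up the scales, one has to exclude that a component serves many of them at once. A unit vector spread evenly over $L$ scales has length $L^{-1/2}$ in each, so it might seem to do the work of $\sqrt{L}$ dedicated components. We show that no such gain exists. If $D$ hyperplanes locate the coordinates of a standard Gaussian vector in $\R^N$ with root mean square errors $\delta_1,\ldots,\delta_N$, then
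\begin{equation}\label{eq:budget}
\frac1{\delta_1}+\cdots+\frac1{\delta_N}\leq C(N+D)\,.
\end{equation}
Up to the constant, this is what an axis-parallel grid achieves.

\subsection{Further outline}
Section~\ref{sec:def} defines the representations that we compare. Section~\ref{sec:matrix} proves a matrix inequality, from which Section~\ref{sec:lower} derives~\eqref{eq:budget} and its version for $r$ stages. Section~\ref{sec:inverse} constructs an encoding and an inverse, and Section~\ref{sec:main} combines the two sides. We apply the results to smoothness classes in Section~\ref{sec:application} and discuss related work in Section~\ref{sec:connections}.

\section{The bipolar hyperdimensional transform}\label{sec:def}
In this section, we define a broad class of schemes, for which the lower bounds hold, and a narrow class, within which they are attained.

Throughout, $(X,\mathcal{A},\mu)$ is a finite measure space, and $\inner{\cdot}{\cdot}$ and $\|\cdot\|$ belong to the real space $L^2(X)$. Euclidean norms are denoted by $|\cdot|$, the order of symmetric matrices by $\preceq$, and $\sign(0)=1$. Finite sequences $(a_k)$ and $(\lambda_k)$ are padded with zeros. The positive constants $c$ and $C$ may change from line to line. Following~\cite{hdt}, a function $n>0$ is a \emph{normalization function} of a bounded stochastic process $\Phi$ on $X$ if
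\[
\int_X\frac{\E[\Phi(x)\Phi(x')]}{n(x)n(x')}\dd\mu(x')=1\,,\quad\text{for all }x\in X\,.
\]

\begin{definition}
A bipolar scheme with $D$ components, $r$ stages and error rate $\eta\in[0,1/2)$ divides $\{1,\ldots,D\}$ into $r$ consecutive, possibly empty, stages and records the bits
\[
B_i=\epsilon_i\sign\big(\inner{f}{\Delta_i}-\tau_i\big)\,.
\]
The functions $\Delta_i\in L^2(X)$ and thresholds $\tau_i\in\R$ depend measurably on a random seed and on the bits recorded in earlier stages. The signs $\epsilon_i$ equal $-1$ with probability $\eta$. The seed, the $\epsilon_i$ and $f$ are mutually independent. The scheme returns an approximation $\hat f\in L^2(X)$ that is a measurable function of the seed and the recorded bits.
\end{definition}

\begin{definition}
A bipolar scheme is hyperdimensional if each stage $j$ has the following form. There is a process $\Phi_j$ with values in $\{-1,1\}$ and normalization function $n_j$, jointly distributed with a real random variable. The components use independent samples $(\varphi_i,\tau_i^0)$ of this pair, and
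\[
\Delta_i=\varphi_i/n_j\,,\qquad \tau_i=\tau_i^0+\langle\hat f_{j-1},\Delta_i\rangle\,,
\]
where $\hat f_0=0$ and $\hat f_{j-1}$ is an approximation computed from the earlier stages.
\end{definition}

\begin{remark}
A hyperdimensional scheme with one stage is the transform of~\cite{hdt} followed by thresholding. For fixed $f$, its components are independent and identically distributed, and the bit errors may occur at any time after encoding. Each further stage applies a transform of the same kind to the residual $f-\hat f_{j-1}$.
\end{remark}

\begin{remark}
A component with $q$ levels amounts to $q-1$ comparisons. Lower bounds for bipolar schemes therefore cover ternary and other quantized vectors, with $D$ the total number of comparisons.
\end{remark}

\section{A matrix inequality}\label{sec:matrix}
In this section and the next, all constants are absolute. For real positive semidefinite $N\times N$ matrices $M$ and $J$, we write
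\[
\Theta_M(J):=\tr\big[M\big(I-(I+J)^{-1}\big)\big]\,.
\]
This quantity is non-negative, continuous and increasing in $J$. It is the weighted reduction of variance when a precision matrix $J$ is added to the identity. We first bound it along a line, in the spirit of the lemma of Boole and Loomis on sums of simple poles~\cite{loomis}.

\begin{proposition}\label{pr:line}
For finitely or countably many $w_i\in\R^N$ with $\sum_i|w_i|<\infty$, and any $t_i\in\R$,
\[
\int_\R\Theta_M\bigg(\sum_i\frac{w_iw_i\T}{(t-t_i)^2}\bigg)\dd t\leq\pi\sum_i|Mw_i|\,.
\]
\end{proposition}

\begin{proof}
The series converges almost everywhere, because $\int\min\{1,|w_i|^2/(t-t_i)^2\}\dd t=4|w_i|$. By monotone convergence, it suffices to treat a finite family. Let $V$ have columns $w_i$ and let $T=\operatorname{diag}(t_i)$. For $\varepsilon>0$, put
\[
G=V\T V+\varepsilon I\,,\qquad P(t)=(t-T)^2+G\,.
\]
By the Woodbury identity, the integrand is the increasing limit of $\tr(MVP(t)^{-1}V\T)$ as $\varepsilon\downarrow0$. We bound the integral of the latter.

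We use the existence theorem for the algebraic Riccati equation~\cite{lancaster}: for any complex square matrix $H$ and any positive definite $G$, there is a Hermitian positive definite $K$ with $H^*K+KH-K^2+G=0$. With $H=\mathbf{i}T$, this reads
\begin{equation}\label{eq:riccati}
G=K^2+\mathbf{i}(TK-KT)\,.
\end{equation}
Hence $P(t)=(t-T+\mathbf{i}K)(t-T-\mathbf{i}K)$, so that
\[
P(t)^{-1}(t-T+\mathbf{i}K)=(t-T-\mathbf{i}K)^{-1}\,.
\]
All eigenvalues of $T+\mathbf{i}K$ have positive imaginary part. The integral of the right-hand side over $[-L,L]$ therefore tends to $\mathbf{i}\pi I$ as $L\to\infty$. Since $P(t)$ and $T$ are real, taking entrywise imaginary parts gives
\[
\int_\R P(t)^{-1}\dd t=\pi\Big(\frac{K+\overline K}{2}\Big)^{-1}\preceq\pi\,\frac{K^{-1}+\overline K^{\,-1}}{2}\,,
\]
where the inequality is the convexity of matrix inversion. With $b_i$ the $i$-th column of $VK^{-1}$, we obtain
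\[
\int_\R\tr(MVP(t)^{-1}V\T)\dd t\leq\pi\operatorname{Re}\tr(MVK^{-1}V\T)=\pi\operatorname{Re}\sum_i(Mw_i)\T b_i\,.
\]
By Eq.~\eqref{eq:riccati}, $K^{-1}GK^{-1}=I+\mathbf{i}(K^{-1}T-TK^{-1})$. As $T$ is diagonal, all diagonal entries of this matrix equal one. Thus $|b_i|^2\leq(K^{-1}GK^{-1})_{ii}=1$, and the claim follows.
\end{proof}

Next, we replace the line by a probability distribution. We do so by following a flow that preserves the distribution, along which each crossing of a hyperplane acts as a pole.

\begin{proposition}\label{pr:flow}
Let $\xi\in\R^N$ have a density $\varrho$ in the Schwartz class, and put $U=-\log\varrho$ on $\{\varrho>0\}$. Let $s_i(y)=v_i\T y-\tau_i$ be finitely many affine functions with $|v_i|=1$ and $\mathcal{I}_i:=\E(\partial_{v_i}U(\xi))^2<\infty$. Then, for any $w_i\in\R^N$,
\[
\E\,\Theta_M\bigg(\sum_i\frac{w_iw_i\T}{s_i(\xi)^2}\bigg)\leq C\sum_i(1+\mathcal{I}_i)\,|Mw_i|\,.
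\]
\end{proposition}

\begin{proof}
Solve $\ddot y=-\nabla U(y)$ with $y(0)=\xi$ and an independent standard Gaussian velocity $\dot y(0)$. The energy $U(y)+|\dot y|^2/2$ is conserved and has compact sublevel sets, so the solution exists for all times. By Liouville's theorem, the law of $(y(t),\dot y(t))$ does not depend on $t$.

Fix $i$, and write $s(t)=s_i(y(t))$ and $\mathcal{I}=\mathcal{I}_i$. Then $\dot s(t)$ is standard Gaussian and independent of $s(t)$, and $\E\,\ddot s(t)^2=\mathcal{I}$. The density of $s(t)$ is at most $\frac12\int|\partial_{v_i}\varrho|\leq\frac12\sqrt{\mathcal{I}}$. We claim that, almost surely, there are countably many $c_l\geq0$ and $t_l\in\R$ with
\begin{equation}\label{eq:poles}
\frac1{s(t)^2}\leq\sum_l\frac{c_l^2}{(t-t_l)^2}\quad\text{for almost all }t\in[0,1]\,,\qquad \sum_lc_l\leq Z\,,
\end{equation}
where $Z$ is a random variable with $\E Z\leq C(1+\mathcal{I})$.

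Call $t\in[0,1]$ \emph{good} if, for some $\varepsilon\in(0,1]$,
\[
|s(t)|\leq\varepsilon^5\,,\qquad|\dot s(t)|\geq2\varepsilon\,,\qquad\int_{t-\varepsilon^4}^{t+\varepsilon^4}|\ddot s|\leq\varepsilon\,,
\]
and \emph{bad} otherwise. If $t$ is good, then $|\dot s|$ lies between $\frac12|\dot s(t)|\geq\varepsilon$ and $\frac32|\dot s(t)|$ on the interval of integration. This interval thus contains a simple zero $z\in(-2,3)$ of $s$, and $|s(t)|\geq\frac13|\dot s(z)||t-z|$. We place a pole with coefficient $3/|\dot s(z)|$ at every simple zero in $(-2,3)$. By Fatou's lemma,
\[
\E\sum_z\frac1{|\dot s(z)|}\leq\liminf_{\delta\downarrow0}\frac1{2\delta}\int_{-2}^3\Prob(|s(t)|\leq\delta)\dd t\leq\frac52\sqrt{\mathcal{I}}\,.
\]

For the bad times, independence and Chebyshev's inequality give, for every $\varepsilon\in(0,1]$,
\[
\Prob\big(t\text{ is bad},\ |s(t)|\leq\varepsilon^5\big)\leq\sqrt{\mathcal{I}}\,\varepsilon^5\cdot2\varepsilon+\frac{4\varepsilon^8\mathcal{I}}{\varepsilon^2}\leq5(1+\mathcal{I})\varepsilon^6\,.
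\]
Consequently,
\[
\E\int_{\mathrm{bad}}\frac{\mathrm{d}t}{|s(t)|}\leq1+5(1+\mathcal{I})\int_1^\infty u^{-6/5}\dd u\leq26(1+\mathcal{I})\,.
\]
For each integer $p$, cover the bad times at which $2^{p-1}<1/|s|\leq2^p$ by countably many intervals, with total length arbitrarily close to the measure of this set. On an interval of length $\ell$, the value $2^p$ is dominated by a pole at the midpoint with coefficient $2^{p-1}\ell$. We can therefore arrange that these coefficients sum to at most $1+\int_{\mathrm{bad}}\mathrm{d}t/|s(t)|$. This proves~\eqref{eq:poles}.

Apply Proposition~\ref{pr:line} to all vectors $c_{il}w_i$, where $c_{il}$ and $Z_i$ are obtained from~\eqref{eq:poles} for the index $i$. By monotonicity of $\Theta_M$,
\[
\int_0^1\Theta_M\bigg(\sum_i\frac{w_iw_i\T}{s_i(y(t))^2}\bigg)\dd t\leq\pi\sum_iZ_i|Mw_i|\,.
\]
Since $y(t)$ has the law of $\xi$, taking expectations completes the proof.
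\end{proof}

\section{The resolution of $D$ signs}\label{sec:lower}
In this section, we prove the lower bound in finite dimension, under the following assumptions. The vector $\xi\in\R^N$ is either standard Gaussian, or standard Gaussian conditioned on the cube $(-1,1)^N$. In stages $j=1,\ldots,r$, we observe the signs at $\xi$ of $D_j$ non-constant affine functions $s_i(y)=u_i\T y-\tau_i$, with $\sum_jD_j=D$. The functions of each stage are determined by the signs of the earlier stages. In the case of the cube, we add a stage $0$ consisting of the $2N$ functions $1\pm y_k$. Otherwise, stage $0$ is empty.

To obtain a smooth conditional distribution, we reveal the order of magnitude of each $s_i(\xi)$ in addition to its sign. Let $\psi(z)=1/((z-1)(2-z))$ on $(1,2)$ and $\psi=\infty$ elsewhere. Let the $\zeta_i$ be independent of each other and of $\xi$, with density proportional to $e^{-\psi(z)}/z$, and put
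\[
W_i:=s_i(\xi)/\zeta_i\,.
\]
We write $\mathcal{W}_j$ for the $W_i$ of stages $0,\ldots,j$, and $\sum_{\leq j}$ for a sum over these stages. Note that $\mathcal{W}_j$ determines the signs up to stage $j$, and hence the functions $s_i$ up to stage $j+1$. Given $\xi=y$, the density of $W_i$ at $w$ is a constant multiple of $e^{-\psi(s_i(y)/w)}/|w|$. By Bayes' rule, the density of $\xi$ given $\mathcal{W}_j$ is proportional to $e^{-U_j}$, where
\[
U_j(y)=\tfrac12|y|^2+\sum_{\leq j}\psi\big(s_i(y)/W_i\big)\,.
\]
In the case of the cube, the terms of stage $0$ already enforce the restriction to the cube. In both cases, $e^{-U_j}$ is a Schwartz function. We describe its spread by
\[
R_j:=\bigg(I+\sum_{\leq j}\frac{u_iu_i\T}{W_i^2}\bigg)^{-1}\,,
\]
a version of the Dikin ellipsoid used in interior-point methods and sampling~\cite{laddha}.

\begin{proposition}\label{pr:fisher}
Let $u\neq0$ be a vector determined by the signs of stages $0,\ldots,j$, and let $h=R_ju$. Then
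\[
\E\big(\partial_hU_j(\xi)\big)^2\leq C\,\E\,u\T R_ju
\qquad\text{and}\qquad
\E\,\frac{(\partial_hU_j(\xi))^2}{u\T R_ju}\leq C\,.
\]
\end{proposition}

\begin{proof}
Given $\mathcal{W}_j$, both $h$ and $u\T R_ju$ are fixed. Integration by parts therefore allows us to replace $(\partial_hU_j)^2$ by $\partial_h^2U_j$ in both expectations. With $z_i=u_i\T h/W_i$, we have
\[
\partial_h^2U_j(\xi)\leq Y:=|h|^2+\sum_{\leq j}|\psi''(\zeta_i)|z_i^2\,,
\qquad
u\T R_ju=|h|^2+\sum_{\leq j}z_i^2\,.
\]
Now condition on $\xi$, which fixes $u$ and all $s_i$. By the Sherman--Morrison formula, $z_i=\alpha\zeta_i/(1+\beta\zeta_i^2)$, where $\alpha$ and $\beta\geq0$ do not depend on $\zeta_i$. As $\zeta_i$ ranges over $(1,2)$, the value $z_i^2$ thus changes by a factor of at most $4$. Hence
\[
\E\big[|\psi''(\zeta_i)|z_i^2\mid\xi\big]\leq4\,\E|\psi''(\zeta_i)|\;\E[z_i^2\mid\xi]\,.
\]
Since $\E|\psi''(\zeta_i)|<\infty$, it follows that $\E[Y\mid\xi]\leq C\,\E[u\T R_ju\mid\xi]$. This gives the first claim. It also gives the second, because for fixed $\xi$ the value $u\T R_ju$ changes by a factor of at most $4$ when all the $\zeta_i$ vary.
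\end{proof}

We follow the progress of the observations by means of the concave increasing functions
\[
\chi_m(a):=\min\{a,a^{1/m}\}\,,\qquad a\geq0\,,\quad m\geq1\,,
\]
which act on positive semidefinite matrices through their eigenvalues.

\begin{proposition}\label{pr:step}
Let $\Lambda\succeq0$ be fixed and $A_j=R_j^{1/2}\Lambda R_j^{1/2}$. For $0\leq j<r$ and $m\geq1$,
\[
\E\tr\chi_{m+2}(A_j)\leq\E\tr\chi_m(A_{j+1})+CD_{j+1}\,.
\]
\end{proposition}

\begin{proof}
Condition on $\mathcal{W}_j$, write $A=A_j$, and let $i$ run over stage $j+1$. Put
\[
\sigma_i=(u_i\T R_ju_i)^{1/2}\,,\qquad v_i=R_j^{1/2}u_i/\sigma_i\,,\qquad
J=4\sum_i\frac{v_iv_i\T}{(s_i(\xi)/\sigma_i)^2}\,.
\]
As $\zeta_i<2$, we have $R_{j+1}\succeq R_j^{1/2}(I+J)^{-1}R_j^{1/2}$. Define
\[
S=\max\{1,A\}^{-1/(m+2)}\,,\qquad M=\chi_{m+2}(A)\,,\qquad Q=(I+SJS)^{-1}\,.
\]
Inspecting the eigenvalues of $A$ below and above $1$ shows that
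\[
\chi_m(SAS)=M\,,\qquad MS=\min\{1,A\}\,.
\]
Since $S\preceq I$, we have $(I+J)^{-1}\succeq(S^{-2}+J)^{-1}=SQS$. The ordered eigenvalues of $A_{j+1}$ therefore dominate those of $A^{1/2}SQSA^{1/2}$, which are those of $Q^{1/2}SASQ^{1/2}$. Let $g$ run over an orthonormal eigenbasis of the last matrix, and let $y=Q^{1/2}g$, so that $|y|\leq1$. Concavity and $\chi_m(0)=0$ give $\chi_m(y\T SASy)\geq y\T My$. Summing over $g$, we find
\[
\tr\chi_m(A_{j+1})\geq\tr(MQ)=\tr\chi_{m+2}(A)-\Theta_M(SJS)\,.
\]

We apply Proposition~\ref{pr:flow} to the conditional law of $R_j^{-1/2}\xi$. In this variable, $s_i/\sigma_i$ has the unit gradient $v_i$, and
\[
\mathcal{I}_i=\E\big[(\partial_{R_ju_i}U_j(\xi))^2\mid\mathcal{W}_j\big]/\sigma_i^2\,.
\]
The vectors $w_i=2Sv_i$ satisfy $|Mw_i|\leq2$, so $\E[\Theta_M(SJS)\mid\mathcal{W}_j]\leq C\sum_i(1+\mathcal{I}_i)$. Finally, $\E\,\mathcal{I}_i\leq C$ by Proposition~\ref{pr:fisher}.
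\end{proof}

\begin{theorem}\label{th:lower}
There is an absolute constant $c_*\in(0,1)$ such that, for every estimate $\hat\xi$ computed from the signs and all $\lambda_1,\ldots,\lambda_N\geq0$,
\[
\sum_k\lambda_k\,\E(\xi_k-\hat\xi_k)^2+D\geq c_*\sum_k\chi_{2r+1}(\lambda_k)\,.
\]
\end{theorem}

\begin{proof}
Let $\Lambda=\operatorname{diag}(\lambda_k)$. The matrix $R_0$ is diagonal. Its diagonal entries lie in $(0,1]$, and their common expectation is a positive absolute constant. Using $\chi_m(\rho a)\geq\rho\chi_m(a)$ for $\rho\leq1$, and then Proposition~\ref{pr:step} once for each stage, we get
\[
c\sum_k\chi_{2r+1}(\lambda_k)\leq\E\tr\chi_{2r+1}(A_0)\leq\E\tr(\Lambda R_r)+CD\,.
\]
The last step is that of the Bayesian Cram\'er--Rao bound~\cite{gill}. Let $h$ be the $k$-th column of $R_r$. Integration by parts given $\mathcal{W}_r$ yields
\[
\E(R_r)_{kk}=\E\big[(\xi_k-\hat\xi_k)\,\partial_hU_r(\xi)\big]\,.
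\]
The Cauchy--Schwarz inequality and Proposition~\ref{pr:fisher} now give $\E(R_r)_{kk}\leq C\,\E(\xi_k-\hat\xi_k)^2$.
\end{proof}

\begin{corollary}
With $\delta_k^2=\E(\xi_k-\hat\xi_k)^2$, we have $\sum_k\delta_k^{-1/r}\leq C(N+D)$. For $r=1$, this is inequality~\eqref{eq:budget}.
\end{corollary}

\begin{proof}
Take $\lambda_k=(\kappa\delta_k^{-1/r})^{2r+1}$ with $\kappa^2=c_*/2$. Since $\chi_m(a)\geq a^{1/m}-1$, Theorem~\ref{th:lower} gives $(c_*\kappa-\kappa^3)\sum_k\delta_k^{-1/r}\leq D+c_*N$.
\end{proof}

For a non-increasing sequence $\lambda_k\geq0$, we define
\begin{equation}\label{eq:V}
\mathcal{V}_r(D):=\frac1{D^{2r}}\bigg(\sum_{k\leq D}\lambda_k^{1/(2r+1)}\bigg)^{2r+1}+\sum_{k>D}\lambda_k\,.
\end{equation}

\begin{corollary}\label{co:V}
If $\lambda_1\geq\cdots\geq\lambda_N>0$, then $\sum_k\lambda_k\E(\xi_k-\hat\xi_k)^2\geq c^r\,\mathcal{V}_r(D)$.
\end{corollary}

\begin{proof}
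Let $m=2r+1$, and let $V'$ and $V''$ be the two terms of Eq.~\eqref{eq:V}. By homogeneity, we may assume $V'+V''=D$. Then $\lambda_D\leq V'/D\leq1$ and $\sum_{k\leq D}\lambda_k^{1/m}=D(V'/D)^{1/m}\geq V'$. Put $L=1+2/c_*$. We bound $\chi_m(L^m\lambda_k)$ from below by $L\lambda_k^{1/m}-1$ for $k\leq D$, and by $L\lambda_k$ for $k>D$. The sum is thus at least $(L-1)D$. Theorem~\ref{th:lower}, applied to the weights $L^m\lambda_k$, gives $L^m\sum_k\lambda_k\E(\xi_k-\hat\xi_k)^2\geq D$.
\end{proof}

\section{An inverse for the bipolar transform}\label{sec:inverse}
In this section, we construct schemes that match the lower bound. We first use Gaussian basis functions and then replace them by a normalized bipolar encoding. We write $\|Z\|_\nu=(\E|Z|^\nu)^{1/\nu}$ for $\nu\geq1$. Constants may now depend on $\eta$, $r$ and $\nu$, but the estimates that we construct do not depend on $\nu$.

\subsection{Recovering a vector}
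A \emph{probe} of a non-zero vector $z$ at rate $p$ is the following experiment. With probability $p$, it returns a standard Gaussian vector $g$ together with $\sign(g\T z)$, the sign being flipped with probability $\eta$. Otherwise, it returns nothing. The next proposition is an instance of estimation over a net, which goes back to Le~Cam~\cite{lecam}; see~\cite{zhivotovskiy} for half-spaces.

\begin{proposition}\label{pr:net}
Let $\mathcal{Z}$ be a non-empty set of unit vectors in a subspace of dimension at most $k$. From $m$ independent probes at rate $p$ of any unit vector $z$, one can compute $\hat z$, taking values in a fixed finite subset of $\mathcal{Z}$, such that
\[
\|\hat z-z\|_\nu\leq C\Big(\dist(z,\mathcal{Z})+\frac{k}{pm}\Big)\,.
\]
\end{proposition}

\begin{proof}
Let $\varepsilon=k/(pm)$ and let $\mathcal{N}$ be a maximal $\varepsilon$-separated subset of $\mathcal{Z}$. Let $\hat z\in\mathcal{N}$ disagree with as few returned signs as possible. Some $z_0\in\mathcal{N}$ lies within $b=\dist(z,\mathcal{Z})+\varepsilon$ of $z$.

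Consider $y\in\mathcal{N}$ with $|y-z|\geq\pi b$. The angles $\alpha$ and $\alpha_0$ that $y$ and $z_0$ make with $z$ satisfy $\alpha\geq|y-z|\geq2\alpha_0$. Let $p_+$ be the probability that a probe agrees with $z_0$ and not with $y$, and $p_-$ that of the converse. A Gaussian hyperplane separates two vectors with probability equal to their angle divided by $\pi$, so
\[
p_+-p_-=p(1-2\eta)(\alpha-\alpha_0)/\pi\,,\qquad p_++p_-\leq p(\alpha+\alpha_0)/\pi\,.
\]
By the Chernoff bound,
\[
\Prob(\hat z=y)\leq\big(1-(\sqrt{p_+}-\sqrt{p_-})^2\big)^m\leq e^{-cpm|y-z|}\,.
\]
Comparing volumes shows that at most $(1+4u)^k$ points of $\mathcal{N}$ lie within $2u\varepsilon$ of $z$. For $u\geq\max\{\pi b/\varepsilon,C\}$, we thus have
\[
\Prob(u\varepsilon\leq|\hat z-z|\leq2u\varepsilon)\leq\big((1+4u)e^{-cu}\big)^k\leq e^{-cu/2}\,.
\]
Summing over dyadic values of $u$ gives the claim.
\end{proof}

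A function in an ellipsoid may divide its norm over the scales in any way. We therefore need an error proportional to the unknown length of a vector, down to a small floor $\beta$. To this end, we estimate the direction first and then search along a line.

\begin{proposition}\label{pr:refine}
Let $y\in\R^k$, $\gamma\geq1$ and $0<\beta\leq1$. Suppose that we have $m$ probes of $(y,\beta)$ at rate $p$ and $m$ probes of $(y,1)$ at rate $p'$, all independent, with $pm\geq k\gamma/2$ and $p'm\geq\gamma/(2\beta)$. Then one can compute $\hat y$, taking values in a fixed finite set, such that
\[
\|\hat y-y\|_\nu\leq C(1+|y|)^3\,\frac{|y|+\beta}{\gamma}\,.
\]
\end{proposition}

\begin{proof}
Let $\ell=|(y,\beta)|$ and $z=(y,\beta)/\ell$. Proposition~\ref{pr:net}, applied to the first probes and the whole sphere, gives $\|\hat z-z\|_\nu\leq C/\gamma$. Let $\mathcal{L}$ be the span of the vector formed by the first $k$ coordinates of $\hat z$. The projection $y'$ of $y$ on $\mathcal{L}$ satisfies $|y'-y|\leq\ell|\hat z-z|$.

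Put $\rho(w)=\sqrt{1+|w|^2}$ and $\iota(w)=(w,1)/\rho(w)$. The map $\iota$ is $1$-Lipschitz. Computing the area of the parallelogram spanned by $(w,1)$ and $(y,1)$ in two ways also gives
\begin{equation}\label{eq:lift}
|w-y|\leq\rho(w)\rho(y)\,|\iota(w)-\iota(y)|\,.
\end{equation}
Let $\mathcal{Z}=\{\iota(w)\mid w\in\mathcal{L},\ |w|\leq\gamma\}$. If $|y'|>\gamma$, then $\ell\geq1$, and shortening $y'$ to length $\gamma$ moves $\iota(y')$ by at most $1/\gamma$. In every case, therefore, $\dist(\iota(y),\mathcal{Z})\leq\ell|\hat z-z|+\ell/\gamma$.

The set $\mathcal{Z}$ lies in a plane. Given $\hat z$, we apply Proposition~\ref{pr:net} to $\mathcal{Z}$ and the remaining probes, and call the result $\iota(\hat y)$. Since $\beta\leq\ell$, every moment norm of $\delta=|\iota(\hat y)-\iota(y)|$ is at most $C\ell/\gamma$. As $\rho(\hat y)\leq2\gamma$, Eq.~\eqref{eq:lift} gives $\rho(\hat y)\leq\rho(y)+|\hat y-y|\leq\rho(y)(1+2\gamma\delta)$. A second use of Eq.~\eqref{eq:lift} gives
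\[
|\hat y-y|\leq\rho(y)^2\,\delta\,(1+2\gamma\delta)\,.
\]
Hence $\|\hat y-y\|_\nu\leq C\rho(y)^2\ell(1+\ell)/\gamma$, as required.
\end{proof}

\subsection{Recovering a function}

\begin{proposition}\label{pr:scheme}
Let $P_l$ be the projections on finitely many mutually orthogonal subspaces of $L^2(X)$, of finite dimensions $k_l\geq1$. Let $b_l>0$, $\gamma_l\geq1$ and $0<\beta_l\leq1$ satisfy
\[
T:=\sum_l\gamma_l\big(k_l+1/\beta_l\big)\leq D/(3r)\,.
\]
Then there is a bipolar scheme with $D$ components and $r$ stages, with $\hat f$ in the sum of the subspaces, such that for every $f$ and $l$, with $\omega_l=\|P_lf\|/b_l$,
\[
\big(\E\|P_l(f-\hat f)\|^2\big)^{1/2}\leq C(1+\omega_l)^C(\omega_l+\beta_l)\,b_l\gamma_l^{-r}\,.
\]
\end{proposition}

\begin{proof}
If there are no subspaces, return $0$. Otherwise $T\geq2$, so with $m=\lceil T\rceil$ we can give $2m$ components to each stage and ignore any others. Put $\hat f_0=0$ and
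\[
y_l^{j}=\gamma_l^{j}\,P_l(f-\hat f_j)/b_l\in\R^{k_l}\,.
\]
In stage $j+1$, each component independently makes one of the following choices:
\begin{itemize}
\item[(i)] with probability $k_l\gamma_l/(2T)$, it takes the sign of a Gaussian projection of $(y_l^j,\beta_l)$;
\item[(ii)] with probability $\gamma_l/(2T\beta_l)$, it does so for $(y_l^j,1)$;
\item[(iii)] with the remaining probability $1/2$, it is idle.
\end{itemize}
A component that is not idle records $\sign(\langle f-\hat f_j,g\rangle-\tau)$, up to a bit error, for a pair $(g,\tau)$ whose law depends only on the stage. Given $g$, the threshold $\tau$ has a density bounded by $1/\min_l\beta_l$.

For each $l$, apply Proposition~\ref{pr:refine} to the choices (i) among the first $m$ components and the choices (ii) among the last $m$. Put $\hat f_{j+1}=\hat f_j+\sum_lb_l\gamma_l^{-j}\hat y_l^{j}$, so that $y_l^{j+1}=\gamma_l(y_l^j-\hat y_l^j)$. Conditioning on the earlier stages and using the Cauchy--Schwarz inequality, we find
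\[
\|y_l^{j+1}\|_\nu\leq C\big(1+\|y_l^j\|_{6\nu}\big)^3\big(\|y_l^j\|_{2\nu}+\beta_l\big)\,.
\]
As $|y_l^0|=\omega_l$, induction gives $\|y_l^j\|_\nu\leq C(1+\omega_l)^C(\omega_l+\beta_l)$ for all $\nu$ and all $j\leq r$. We return $\hat f=\hat f_r$.
\end{proof}

\subsection{Normalized bipolar encodings}
It remains to give the basis functions the values $\pm1$ and to normalize them. The idle components serve the second purpose.

\begin{proposition}\label{pr:bipolar}
Let $\mu$ be atomless, $\mathcal{K}\subset L^2(X)$ compact and $\kappa>0$. The scheme of Proposition~\ref{pr:scheme} can be coupled with a hyperdimensional scheme such that, for each $f\in\mathcal{K}$, their outputs agree with probability at least $1-\kappa$. All outputs lie in a finite set that does not depend on $\mathcal{K}$ or $\kappa$.
\end{proposition}

\begin{proof}
By rescaling, assume $\mu(X)=1$. All approximations $\hat f_j$ lie in a fixed finite set, so for $f\in\mathcal{K}$ all residuals lie in a compact set $\mathcal{K}'$. Fix a stage, its pair $(g,\tau)$, and $\varepsilon>0$. Round $g$ to a random function $g'$ with finitely many possible outcomes, all bounded, such that $\sup_{h\in\mathcal{K}'}|\inner{h}{g-g'}|\leq\varepsilon$ with probability at least $1-\varepsilon$. Choose $L$ with $|g'|\leq L/8$.

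Lyapunov's convexity theorem~\cite{lindenstrauss} states that, on an atomless space, any measurable function with values in $[-1,1]$ can be replaced by one with values in $\{-1,1\}$ without changing its integrals against finitely many given integrable functions. Apply it to each outcome of $g'/L$, with the constant $1$ and a finite $\varepsilon/(2L)$-net of $\mathcal{K}'$. This gives a random function $\varphi:X\to\{-1,1\}$ with
\[
\Big|\int_X\varphi\dd\mu\Big|\leq\frac18\,,\qquad\sup_{h\in\mathcal{K}'}|\inner{h}{L\varphi-g'}|\leq\varepsilon\,.
\]
Since $\tau$ has a bounded conditional density, the pairs $(\varphi,\tau/L)$ and $(g,\tau)$ give different signs with probability $O(\varepsilon)$, uniformly in $h\in\mathcal{K}'$. A union bound over the $D$ components provides the coupling when $\varepsilon$ is small.

We now normalize. The function $w(x)=\E[\varphi(x)\int\varphi\dd\mu]$ is simple, and $|w|\leq1/8$. Put $\bar w=\int w\dd\mu$ and $v=\frac12-2(w-\bar w)$, so that $0\leq v\leq1$ and $\int v\dd\mu=\frac12$. As $\mu$ is atomless, there is a function $Z:X\to[0,1)$ that is uniformly distributed on each level set of $v$ of positive measure. For $\theta$ uniform on $[0,1)$, let $\Psi(x)=1$ if the fractional part of $Z(x)+\theta$ is less than $(1+v(x))/2$, and $\Psi(x)=-1$ otherwise. Then $\E\Psi(x)=v(x)$, and $\int\Psi\dd\mu=\frac12$ for every $\theta$.

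Let $\Phi$ equal $\Psi$ for an idle component and $\varphi$ otherwise. For every $x$,
\[
\int_X\E[\Phi(x)\Phi(x')]\dd\mu(x')=\frac{w(x)}2+\frac{v(x)}4=\frac18+\frac{\bar w}2>0\,.
\]
The square root $n$ of this constant is a normalization function of $\Phi$. Dividing the thresholds by $n$ leaves all signs unchanged.
\end{proof}

\section{Optimal approximation properties}\label{sec:main}
In this section, we combine the preceding results. For an ellipsoid~\eqref{eq:ellipsoid}, let
\[
\err_r(D):=\inf\,\sup_{f\in\mathcal{E}}\big(\E\|f-\hat f\|^2\big)^{1/2}\,,
\]
where the infimum is over all bipolar schemes with $D$ components, $r$ stages and error rate $\eta$.

\begin{theorem}\label{th:ellipsoid}
For every ellipsoid $\mathcal{E}$, all $D,r\geq1$ and all $\eta\in[0,1/2)$,
\[
c^r\bigg(\frac1D\sum_{k=1}^Da_k^{1/r}\bigg)^r\leq\err_r(D)\leq C\bigg(\frac1D\sum_{k=1}^Da_k^{1/r}\bigg)^r\,,
\]
where $c$ is absolute and $C$ depends only on $r$ and $\eta$. If $\mu$ is atomless, then the upper bound is attained by a hyperdimensional scheme.
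\end{theorem}

\begin{proof}
Write $A=\sum_{k\leq D}a_k^{1/r}$, so that $\mathcal{M}_r(D)=(A/D)^r$.

For the lower bound, let $N$ be the number of non-zero values among $a_1,\ldots,a_D$, and let $\xi$ be standard Gaussian conditioned on $(-1,1)^N$. Put
\[
\lambda_k=a_k^{2+1/r}/A\,,\qquad f=\sum_{k\leq N}\sqrt{\lambda_k}\,\xi_ke_k\,.
\]
Since $\sum_{k\leq N}\lambda_k/a_k^2=1$, we always have $f\in\mathcal{E}$. Fix the seed and the bit errors of a scheme. Each $\inner{f}{\Delta_i}-\tau_i$ is then an affine function of $\xi$, determined by the signs of the earlier stages. If it is constant, we replace it by any non-constant one and ignore the extra sign. Corollary~\ref{co:V} applies, with $\mathcal{V}_r(D)=(A/D)^{2r}$. Averaging over the seed and the bit errors gives the bound.

For the upper bound, let $\varepsilon=L\,\mathcal{M}_r(D)$, with $L\geq1$ to be chosen. For $l\geq0$, put $b_l=2^{-l}a_1$, and let $P_l$ project on the span of the $e_k$ with $k\leq D$ and $b_l/2<a_k\leq b_l$. We keep the non-zero projections with $b_l\geq\varepsilon$, and set
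\[
\gamma_l=(b_l/\varepsilon)^{1/r}\,,\qquad\beta_l=2^{-l/(2r)}\,.
\]
Then
\[
T\leq\varepsilon^{-1/r}\Big(2A+a_1^{1/r}\sum_{l\geq0}2^{-l/(2r)}\Big)\leq CL^{-1/r}D\,,
\]
so Proposition~\ref{pr:scheme} applies for an $L$ that depends only on $r$. For $f\in\mathcal{E}$, we have $\sum_l\omega_l^2\leq1$. The kept subspaces therefore contribute at most $C\varepsilon^2\sum_l(\omega_l+\beta_l)^2\leq C\varepsilon^2$ to the squared error. All other coordinates have $a_k\leq\varepsilon$, since $a_D\leq\mathcal{M}_r(D)$, and together they contribute at most $\varepsilon^2$. The last assertion follows from Proposition~\ref{pr:bipolar} with $\mathcal{K}=\mathcal{E}$ and $\kappa$ small enough.
\end{proof}

\begin{theorem}\label{th:gauss}
Let $f$ be a centered Gaussian random element of $L^2(X)$ whose covariance has eigenvalues $\lambda_1\geq\lambda_2\geq\cdots$, with $\lambda_1>0$. Then, with $\mathcal{V}_r(D)$ as in Eq.~\eqref{eq:V},
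\[
c^r\,\mathcal{V}_r(D)\leq\inf\,\E\|f-\hat f\|^2\leq C\,\mathcal{V}_r(D)\,,
\]
where the infimum and the constants are as in Theorem~\ref{th:ellipsoid}. If $\mu$ is atomless, then the upper bound is attained by a hyperdimensional scheme.
\end{theorem}

\begin{proof}
Write $f=\sum_k\sqrt{\lambda_k}\,\xi_ke_k$ with independent standard Gaussian $\xi_k$. For the lower bound, fix the seed, the bit errors and the $\xi_k$ with $k>N$. Apply Corollary~\ref{co:V} as before, and let $N$ increase to the rank of the covariance.

For the upper bound, let $\theta=L\,\mathcal{V}_r(D)/D$ with $L>1$, so that $\theta>\lambda_D$. For each $k$ with $\lambda_k\geq\theta$, we use the line spanned by $e_k$, with
\[
b_k=\sqrt{\lambda_k}\,,\qquad\gamma_k=(\lambda_k/\theta)^{1/(2r+1)}\,,\qquad\beta_k=1\,.
\]
Then $T\leq2L^{-1/(2r+1)}D$, so Proposition~\ref{pr:scheme} applies for an $L$ that depends only on $r$. As $\omega_k=|\xi_k|$ has finite moments, these coordinates contribute at most $C\sum_k\lambda_k\gamma_k^{-2r}=C\theta\sum_k\gamma_k\leq C\theta D$. The others contribute at most $\theta D+\sum_{k>D}\lambda_k$. Finally, apply Proposition~\ref{pr:bipolar} to a compact set of probability at least $1-\kappa$. The outputs are bounded and $\E\|f\|^2<\infty$, so the change in the error tends to zero with $\kappa$.
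\end{proof}

\begin{remark}
With one stage, the optimal representation is holographic. Design the encoding for $\lceil D/2\rceil$ components and draw $D$ of them. Any half of the components, selected independently of their outcomes, then recovers $f$ with an error of the order~\eqref{eq:mean}, because $\mathcal{M}_1(\lceil D/2\rceil)\leq2\mathcal{M}_1(D)$.
\end{remark}

\begin{remark}
Thresholds are needed because $\sign(F)$ cannot distinguish $f$ from $2f$. They can be omitted when the integral of $f$ is known, as it is for probability densities. Let $\mu(X)=1$, let all $e_k$ have mean zero, and consider the class $1+\mathcal{E}$. For $f=1+f_0$ and the functions $g$ of our construction, $\inner{f}{g-\tau}=\inner{f_0}{g}-\tau$. The proof of Proposition~\ref{pr:bipolar} applies to $g-\tau$ with threshold zero. On this class, the law~\eqref{eq:mean} thus holds for the plain transform $\sign(F)$ of~\cite{hdt2}.
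\end{remark}

\section{Application: smoothness classes}\label{sec:application}
In this section, we evaluate the two laws in some standard cases. The symbol $\asymp$ denotes equality up to factors independent of $D\geq2$ or of $k$. Theorem~\ref{th:ellipsoid} immediately identifies the fastest possible rate.

\begin{corollary}
The error $\err_r(D)$ never decreases faster than $D^{-r}$. It is $O(D^{-r})$ if and only if $\sum_ka_k^{1/r}<\infty$. In particular, one stage attains the rate $1/D$ exactly when the embedding into $L^2(X)$ is of trace class.
\end{corollary}

\begin{example}
For the unit ball of the Sobolev space $H^s([0,1]^d)$, we have $a_k\asymp k^{-s/d}$, and hence
\[
\err_r(D)\asymp
\begin{cases}
D^{-s/d}&\text{if }s<rd\,,\\
(\log D/D)^r&\text{if }s=rd\,,\\
D^{-r}&\text{if }s>rd\,.
\end{cases}
\]
Unrestricted codes with $D$ bits have the rate $D^{-s/d}$. A holographic representation therefore matches them exactly when $s<d$. In general, the least number of stages that does so is $\lfloor s/d\rfloor+1$.
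\end{example}

\begin{example}
The running example of~\cite{hdt} is the kernel $\max(0,1-|x-x'|/l)$ on $[0,1]$, with $0<l\leq1$. It is the covariance of $(B(x+l)-B(x))/\sqrt l$, with $B$ a Brownian motion. This process is a difference of two Brownian paths, and on $[0,l]$ it has a Brownian motion as an independent summand. Its eigenvalues are thus $a_k^2\asymp k^{-2}$. The unit ball of its reproducing kernel Hilbert space lies in the critical case, with $\err_1(D)\asymp\log D/D$.
\end{example}

\begin{example}
For Brownian motion, $\lambda_k\asymp k^{-2}$, and the optimal mean square error is of order $1/D$ for any fixed number of stages. For integrated Brownian motion, $\lambda_k\asymp k^{-4}$, and it is of order $D^{-2}$ with one stage and $D^{-3}$ with two.
\end{example}

\section{Connections with other work}\label{sec:connections}
In this section, we relate the results to work on hyperdimensional computing and on quantization.

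\subsection{Hyperdimensional computing}
Representations of functions by random high-dimensional vectors were developed in~\cite{frady,hdt,hdt2}. Sufficient dimensions for sets, structures and distance-preserving encodings are given in~\cite{thomas}. These works analyze particular encodings, read out by inner products. Theorems~\ref{th:ellipsoid} and~\ref{th:gauss} concern the optimum over all encodings and inverses.

The schemes that attain this optimum differ from those of~\cite{hdt} in two ways. Their encodings are adapted to $D$ and to the function class, and need not have a finite length scale. Their inverses search for a nearest codeword. For ellipsoids, the cost of this search is exponential in the dimensions $k_l$, whereas for Gaussian processes it splits into one-dimensional problems.

\subsection{Quantization by hyperplanes}
The barrier $1/D$ for bandlimited signals is due to Thao and Vetterli~\cite{thao}, and the bound $k/D$ for $k$-sparse vectors to Jacques et al.~\cite{jacques}. Such counting arguments already give the correct lower bound in the non-critical Sobolev cases. They do not give the critical rates, the trace-class criterion, or a formula valid for all spectra. Chen, Mazumdar and Yuan~\cite{chen} obtained lower bounds for $\ell_q$-balls that hold for sub-Gaussian designs and are sharp up to logarithms. Baccelli and O'Reilly~\cite{baccelli} studied compression by Poisson hyperplanes.

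Chataignon and Rini~\cite{chataignon} formulated the design of an optimal hyperplane arrangement for a random source and treated it numerically. Theorem~\ref{th:gauss} with $r=1$ solves their quadratic problem without a rate constraint, up to an absolute factor, for every Gaussian source. Shevchenko et al.~\cite{shevchenko} found sharp limits for sign encoders with a linear decoder, including a water-filling formula for general covariances under tied weights. Our lower bounds place no restriction on the decoder.

Two ideas in Section~\ref{sec:inverse} come from one-bit compressed sensing. Treating the threshold as an extra coordinate is used in~\cite{knudson}, and recentering the thresholds at the current approximation in~\cite{baraniuk}.

\section{Conclusion}
We determined, up to constant factors, the optimal accuracy of the bipolar hyperdimensional transform at every finite dimension, for all ellipsoids and all Gaussian processes. On an ellipsoid, it is the arithmetic mean of the first $D$ singular values. Independent components, bipolar basis functions and a fixed rate of bit errors cost only a constant factor. Computing all components at once can cost much more, and the power means describe what each additional stage recovers.

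Our upper bounds hold for each fixed function, on average over the encoding. Whether one realization attains the same order for all functions in the ellipsoid simultaneously remains open, as does the construction of an optimal inverse for ellipsoids that runs in polynomial time.

\end{document}
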